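# Learning with Proper Partial Labels in Polynomial Time, with an Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weakly-supervised learning, partial-label learning, coarsening at random, statistical queries

**Abstract**

A partial label is a set of candidate classes that contains the true one. It is *proper* if, given the instance, the probability of the set is the same whichever of its members is true. Properness permits unknown, instance-dependent generation models. However, the known risk estimator for this setting contains the class posterior that one wants to learn, and the likelihood is not concave. In this paper, we determine the computational cost of learning a softmax posterior from proper partial labels. We assume that each class, when true, is reported alone with probability at least $\beta$. For $K$ classes in dimension $d$, we reach error $\varepsilon$ in time $(d\log\frac2\beta)^{O(\log(1/\beta))}\mathrm{poly}(K,1/\varepsilon)$. The instance distribution, the weights, and the dependence of the generation model on the instance are arbitrary. We then prove that statistical query algorithms have complexity $d^{\Omega(\log(1/\beta))}$, even for constant excess classification error. The exponent is therefore optimal up to a constant factor in that model.

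## 1 Introduction

In *partial-label learning* (PL), each training instance comes with a set of candidate labels in place of its true label (Cour et al., 2011). Such data arise whenever an annotator can rule out some classes but cannot always decide among the rest.

The theory of PL has followed two directions. The first fixes a generation model of the candidate sets and corrects the loss for it (Ishida et al., 2019; Feng et al., 2020a,b). These models do not depend on the instance, although annotators clearly hesitate more on some instances than on others.

The second looks for conditions under which the generation model can be ignored. Wu, Lv, and Sugiyama (2021) proposed *properness*, which allows an unknown function of the instance and the candidate set. They showed that the risk can then be rewritten without this function. However, the rewritten risk contains the true class posterior, and their error bound concerns a learner that is given this posterior. Their algorithm substitutes the current prediction, which leads to a nonconvex problem. This leaves open whether properness permits efficient learning at all.

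We answer this question for softmax models. The answer is governed by the *overlap* $\beta$, a lower bound on the probability that the true class is reported alone. Our contributions are as follows:

- We give an algorithm that runs in polynomial time for every fixed $\beta>0$, with exponent $O(\log(1/\beta))$ (Theorem 1). It needs no model of the generation process, no condition on the instance distribution, and no bound on the weights. Its basis is a polynomial inequality that rules out bad stationary points (Theorem 2).
- We prove that the exponent must be $\Omega(\log(1/\beta))$ for statistical query algorithms (Theorem 5). The hard problems have only $O(\log^2(1/\beta))$ classes and are statistically easy.

## 2 Preliminaries

In this section, we formulate the problem and review the closest work.

### 2.1 Ordinary Multi-class Classification

Let $x\in\mathbb R^d$ have an arbitrary distribution, and let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. We assume that the class posterior is
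$$p_j(x)=\Pr(y=j\mid x)=\frac{e^{\langle w_j,x\rangle}}{\sum_i e^{\langle w_i,x\rangle}}\tag{1}$$
for unknown $w_1,\dots,w_K\in\mathbb R^d$. For a vector $v$ and a set $s$, write $v(s)=\sum_{j\in s}v_j$. For probability vectors, let
$$\mathrm{TV}(p,q)=\tfrac12\|p-q\|_1,\qquad H(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2 .$$
Then $\mathrm{TV}\le\sqrt H$ and $H\le2$. The error of a predictor $q$ is $\mathrm{err}(q)=\mathbb E_x\mathrm{TV}(p(x),q(x))$.

We write $\log$ for the base-two logarithm. Arithmetic operations, $\exp$, and $\ln$ have unit cost. Our preprocessing solves linear programs, so its cost is also polynomial in the bit length of the instances.

### 2.2 Partial-Label Learning

The learner receives independent pairs $(x,s)$ with $y\in s\subseteq\mathcal Y$. The generation model is *proper* (Wu et al., 2021) if
$$\Pr(s\mid x,y)=C(x,s)\mathbf 1\{y\in s\}\tag{2}$$
for some function $C$. Omitting $x$ from the notation, we then have
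$$\sum_{s\ni j}C(s)=1\ \text{ for every } j,\qquad \Pr(s\mid x)=C(s)p(s).\tag{3}$$
The *candidate label confidence* of a prediction $q$ is $r_j(q,s)=q_j\mathbf 1\{j\in s\}/q(s)$. If $q(s)=0$, we take the uniform distribution on $s$.

Properness alone does not identify $p$, since two classes might always appear together. We use the following condition, known as positivity in the missing-data literature (Robins et al., 1994).

**Definition 1.** A proper generation model has *overlap* $\beta\in(0,1/2]$ if $C(x,\{j\})\ge\beta$ for all $x$ and $j$.

For example, the model of Feng et al. (2020a), which generates the data in the experiments of Wu et al. (2021), has $C(x,\{j\})=\Pr(|s|=1)$. Single complementary labels have no overlap.

Overlap does not make the singletons an unbiased sample. Take $K=3$, $C(\{2\})=1$, $C(\{1\})=C(\{3\})=\beta$, and $C(\{1,3\})=1-\beta$. The singletons favor class 2 over class 1 as soon as $p_2>\beta p_1$. The favored class and the size of the bias may change arbitrarily with $x$.

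### 2.3 Related Work

**Consistent Partial-Label Learning.** Under (2), Wu et al. (2021) proved that the risk $R(f)=\mathbb E\,\mathcal L(f(x),y)$ satisfies
$$R(f)=\mathbb E\sum_j r_j(p(x),s)\,\mathcal L(f(x),j).\tag{4}$$
Their algorithm, like those of Lv et al. (2020) and Feng et al. (2020b), replaces $p$ by the current prediction $q$. With the cross-entropy loss and up-to-date confidences, this is gradient descent on $-\ln q(s)$, which is not convex in the logits. Liu and Dietterich (2014) proved learnability for deterministic labels under a small ambiguity degree, by empirical risk minimization. These results do not give an efficient algorithm for our problem.

**Learning from Coarse Data.** Condition (2) is *coarsening at random* given $x$ (Heitjan and Rubin, 1991; Gill et al., 1997). Inverse probability weighting uses overlap, but needs a model of the mechanism (Sun and Tchetgen Tchetgen, 2018). The closest algorithmic result is due to Fotakis et al. (2021). They learn (1) efficiently when $s$ is a cell of an information-preserving random partition drawn *independently of $x$*. Their method pools different instances, which preserves properness because of this independence. Under (2), pooling generally destroys properness. Ray Choudhury et al. (2026) treat logistic regression with covariates missing completely at random.

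**Calibration and Polynomial Methods.** Our descent scheme follows functional gradient methods (Friedman, 2001) and multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Shalev-Shwartz et al. (2011) used polynomial kernels to remove nonconvexity, and Diakonikolas et al. (2020) used polynomial certificates of non-optimality for noisy halfspaces. The new ingredient here is a certificate whose degree is independent of the accuracy, the number of classes, and the range of the logits.

**Statistical Query Lower Bounds.** We use the model of Kearns (1998) and the Fourier argument of Blum et al. (1994). Diakonikolas et al. (2025) proved hardness for multiclass linear classifiers under random label noise. Our construction must in addition satisfy the equations (3) exactly at every instance.

## 3 Method

In this section, we first state the learning guarantee. We then present its three components: a certificate, a descent algorithm, and a rescaling step. All proofs are in Appendix A.

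### 3.1 Learning Guarantee

**Theorem 1.** *There is an algorithm with the following property. Suppose that (1) and (2) hold with overlap $\beta$. Given $\beta$ and $\varepsilon\in(0,1)$, it uses*
$$N=\Big(d\log\frac2\beta\Big)^{O(\log(1/\beta))}\Big(\frac K\varepsilon\Big)^{O(1)}$$
*examples and $\mathrm{poly}(N)$ time. It returns a predictor $\hat q$, which can be evaluated in $\mathrm{poly}(N)$ time, such that $\mathbb E\,\mathrm{err}(\hat q)\le\varepsilon$. All implied constants are absolute.*

The bound is uniform in the weights. Letting their scale tend to infinity, it also covers deterministic labels $y=\arg\max_j\langle w_j,x\rangle$, provided that ties have probability zero.

**Corollary 1.** *For any predictor $\hat q$, the following hold.*

1. *The classifier $\arg\max_j\hat q_j(x)$ has zero-one risk within $2\,\mathrm{err}(\hat q)$ of the Bayes risk.*
2. *Replacing $p$ by $\hat q$ changes (4) by at most $2M\,\mathrm{err}(\hat q)$, for all $f$ and all losses with values in $[0,M]$.*
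3. *If $m$ fresh instances are labeled by sampling from $\hat q$, the result is within total variation $m\,\mathrm{err}(\hat q)$ of an ordinary labeled sample.*

The second statement makes the estimator of Wu et al. (2021) computable with arbitrarily small bias. The third allows any supervised algorithm to be run afterwards, for example to obtain a linear model.

### 3.2 Globally Convergent Algorithm

**Polynomial Certificate.** At each instance we keep two predictions. The first, $q$, estimates the posterior. The second, $a$, predicts the events $s=\{j\}$. Their residuals are
$$\hat\zeta_j=r_j(q,s)-q_j,\qquad \hat\xi_j=\mathbf 1\{s=\{j\}\}-a_j .$$
Let $\zeta$ and $\xi$ be their conditional means given $x$. Put
$$L=\lceil\ln(8/\beta^2)\rceil,\qquad\kappa=48L+2,\qquad\Lambda_\tau=832\,\beta^{-3}\big(\ln(e/\tau)\big)^\kappa .$$
For a polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients.

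**Theorem 2.** *Let $A$ be a finite set of classes and $0<\tau<1$. Let $q,a\in[\tau,1]^A$ with $q(A)=1$. From $(q,a,\beta)$ one can compute, in time $\mathrm{poly}(|A|,\kappa)$, univariate polynomials $g_{ij},h_{ij}$ of degree at most $\kappa$, with $\|g_{ij}\|_1+\|h_{ij}\|_1\le\Lambda_\tau$, such that*
$$\sum_{i,j\in A}\big[g_{ij}(z_j-z_i)\,\zeta_j+h_{ij}(z_j-z_i)\,\xi_j\big]\ \ge\ H(p,q).\tag{5}$$
*This holds for every $z\in\mathbb R^A$, with $p=\mathrm{softmax}(z)$, and for every proper generation model on $A$ with overlap $\beta$.*

The idea is as follows. The residual $\zeta$ always correlates with $p/q$, but $p/q$ is exponential in the logits. A Taylor polynomial can replace it only where the logit error is moderate. Singletons, on the other hand, distort log-odds by at most $\ln(1/\beta)$. They therefore reveal the sign of any much larger error, and an odd power of that error correlates with them. In (5), each of these two terms pays for the region in which the other fails.

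Since $C$ is arbitrary, we cannot expect $a$ to become accurate. We only need its residual to be uncorrelated with certain polynomials.

**Descent in the Lifted Space.** We state the algorithm in a slightly more general setting.

**Definition 2.** A PL problem is *$B$-bounded*, for $B\ge1$, if the following hold.

- Each $x$ has a known nonempty set $A(x)\subseteq\mathcal Y$, which is the support of $p(x)$.
- The generation model is proper on subsets of $A(x)$, with overlap $\beta$.
- There are known features $\phi_{ij}(x)$ of norm at most $1$, and unknown vectors $u_{ij}$ of norm at most $B$, with $\ln(p_j(x)/p_i(x))=\langle u_{ij},\phi_{ij}(x)\rangle$ for $i,j\in A(x)$.

Given predictions $q_t(x)$ and $a_t(x)$, let $g_{ijr}$ and $h_{ijr}$ be the coefficients of degree $r$ in Theorem 2. Define the linear map
$$\Psi_t(x)(\zeta,\xi)=\frac1{\sqrt K\Lambda_\tau}\Big((g_{ijr}\zeta_j+h_{ijr}\xi_j)\,\phi_{ij}(x)^{\otimes r}\Big)_{i,j\in\mathcal Y,\ 0\le r\le\kappa},\tag{6}$$
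where the entries with $i$ or $j$ outside $A(x)$ are zero. We write $\Psi_t(x)^*$ for its adjoint.

> **Algorithm 1: Lifted confidence descent**
>
> **Input:** an integer $T\ge2K$, and $T^2$ examples.
>
> 1. Set $\tau=1/T$. Let $q_1(x)$ and $a_1(x)$ be uniform on $A(x)$.
> 2. For $t=1,\dots,T$:
>    - Let $\hat V_t$ be the average of $\Psi_t(x)(\hat\zeta,\hat\xi)$ over $T$ fresh examples.
>    - Define the functions $(\Delta\theta(x),\Delta a(x))=\Psi_t(x)^*\hat V_t$.
>    - On $A(x)$, set $q_{t+1}=(1-|A(x)|\tau)\,\mathrm{softmax}(\ln q_t+\Delta\theta)+\tau$.
>    - Set $a_{t+1}=a_t+\Delta a$, with each coordinate clipped to $[\tau,1]$.
>
> **Output:** $\hat q=\frac1T\sum_{t=1}^Tq_t$.

The tensors need not be formed, because the updates involve only the numbers $\langle\phi_{ij}(x),\phi_{ij}(x')\rangle^r$. Training and evaluation thus take $\mathrm{poly}(T,K,\kappa)$ operations and inner products. In particular, the features may lie in a reproducing kernel Hilbert space.

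**Theorem 3.** *On a $B$-bounded problem, the output of Algorithm 1 satisfies*
$$\mathbb E\,H(p(x),\hat q(x))\le K^2B^\kappa\Lambda_{1/T}\sqrt{\frac{10(\kappa+1)}T}.$$

**Removing the Norm Bound.** For a given pair of classes, we either exclude one of them or represent their log-odds with a small norm. This plays the role of outlier removal for noisy halfspaces (Blum et al., 1998).

**Theorem 4.** *Suppose that (1) and (2) hold with overlap $\beta$. From $n\ge K$ examples, one can construct in polynomial time a nonempty set $A(x)$ and features $\phi_{ij}(x)$ of norm at most $1$, both efficiently computable from $x$. With probability at least $1-2/n$:*

1. *$\Pr(y\notin A(x))\le\eta_n$, where $\eta_n=O\big(K^2d^2\ln n/(\beta n)\big)$;*
2. *there are $u_{ij}$ of norm at most $6d^2\ln n$ such that $\langle w_j-w_i,x\rangle=\langle u_{ij},\phi_{ij}(x)\rangle$ for all $x$ and all $i,j\in A(x)$.*

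The norm grows only logarithmically while the exclusion error falls polynomially. This is what allows Theorems 3 and 4 to be combined into Theorem 1.

## 4 Optimality of the Exponent

In this section, we show that the dependence on the overlap is necessary. A *statistical query* (SQ) algorithm accesses the data by adaptively choosing functions $\varphi(x,s)\in[-1,1]$. It receives each expectation up to an adversarial error $\sigma$, called the tolerance. The model includes gradient methods with any architecture and loss, when they access the data through approximate population gradients.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\beta$ and all $d\ge\log^2(1/\beta)$. There is a family of problems satisfying (1) and (2) with overlap $\beta$, in which*

- *$x$ is uniform on $\{\pm1\}^d\times\{1\}$;*
- *$K=O(\log^2(1/\beta))$ and $\|w_j\|=O(\log(1/\beta))$.*

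*Suppose that an SQ algorithm makes $Q$ queries of tolerance $\sigma$, and that on every problem in the family its output has expected zero-one risk within $1/100$ of the Bayes risk. Then*
$$Q/\sigma^2\ge d^{\,c\log(1/\beta)}.$$

Algorithm 1 matches this bound within the same model. These problems are $d^{O(1)}$-bounded with $A(x)=\mathcal Y$ and $\phi_{ij}(x)=x/\sqrt{d+1}$. The vector $\hat V_t$ has at most $D=K^2(\kappa+1)(d+1)^\kappa$ coordinates, each an average of a function bounded by $\sqrt{2K}$. Queries of tolerance $(TD)^{-1/2}$ estimate its mean with squared error at most $2K/T$, which is all that the proof of Theorem 3 uses. Hence, for $d\ge\log^2(1/\beta)$ and with norms, $K$, and $1/\varepsilon$ polynomial in $d$, the worst-case SQ complexity is
$$d^{\Theta(\log(1/\beta))}.$$

The obstacle is computational. For any predictor $q$, (3) gives
$$\mathbb E\sqrt{q(s)/p(s)}=1-\tfrac12\mathbb E_x\sum_sC(s)\big(\sqrt{p(s)}-\sqrt{q(s)}\big)^2\le1-\tfrac\beta2\,\mathrm{err}(q)^2 .$$
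The family has $d^{O(\log(1/\beta))}$ members. By Markov's inequality and a union bound, exhaustive likelihood maximization reaches any fixed accuracy with $O(\beta^{-1}\log(1/\beta)\log d)$ examples.

## Conclusions

We showed that properness and constant overlap suffice to learn softmax models in polynomial time, however the generation model depends on the instance. We also showed that the exponent $\log(1/\beta)$ is necessary for SQ algorithms. Our results are theoretical, and we did not optimize the constants for practical use. They assume a well-specified posterior. The best exponent for a fixed number of classes, and identifiable models without singletons, are not settled here.

## Appendix A: Proofs

Auxiliary symbols are local to each proof.

### A.1 Proof of Theorem 2

Write $H=H(p,q)$ and $c_j=C(\{j\})\in[\beta,1]$. Then
$$\xi_j=c_jp_j-a_j,\qquad\zeta_j\ge c_jp_j-q_j.\tag{7}$$
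Let $J=\{j:a_j<\beta q_j/4\}$. Define $m_j=a_j/\beta$ for $j\in J$ and $m_j=q_j$ otherwise. Thus $\tau\le m_j\le q_j$.

Suppose first that $m(A)<\beta/2$. By (7),
$$\xi(J)+\zeta(A\setminus J)\ge\beta-m(A)\ge\beta H/4 .$$
It suffices to take $g_{jj}=\frac4\beta\mathbf 1\{j\notin J\}$, $h_{jj}=\frac4\beta\mathbf 1\{j\in J\}$, and all other polynomials zero.

From now on, let $m(A)\ge\beta/2$. Put $R=6L$, $\ell=48L$, and $k=\ell+1$, so that $k$ is odd. Define
$$\pi=\frac m{m(A)},\qquad\delta_j=\ln\frac{p_j}{\pi_j},\qquad D_{ij}=\delta_j-\delta_i=z_j-z_i-\ln\frac{m_j}{m_i},$$
$$G=\mathrm{Var}_\pi(e^{\delta/2}),\qquad S=\sum_{D_{ij}>0}\pi_ip_jD_{ij}^k .$$
We will repeatedly use the identity $\pi_jp_i=\pi_ip_je^{-D_{ij}}$.

We have $G=\sum_{D_{ij}>0}\pi_ip_j(1-e^{-D_{ij}/2})^2$. Since $\min(t,1)\le3(1-e^{-t/2})$ for $t\ge0$,
$$\sum_{D_{ij}>0}\pi_ip_j\min(D_{ij}^2,1)\le9G.\tag{8}$$
By the identity, the pairs with $D_{ij}<0$ contribute no more than those with $D_{ij}>0$ to any sum $\sum\pi_ip_jF(|D_{ij}|)$ with $F\ge0$. Write $D_{ij}=D_{il}-D_{jl}$, apply the triangle inequality, and average over $l\sim p$. This gives
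$$\sum_{i,j}\pi_i\pi_j\min(D_{ij}^2,1)\le72G,\qquad\sum_{i,j}\pi_i\pi_j|D_{ij}|^k\le2^{k+1}S.\tag{9}$$

Let $\omega_j=m_j/\min(a_j,q_j)\in[1,4/\beta]$ and $b_j=\mathbf 1\{a_j>q_j\}$, and let
$$P(t)=\sum_{r<\ell}\frac{t^r}{r!}+e^R\frac{t^\ell}{\ell!}.$$
The certificate is a combination of
$$T_1=\sum_{i,j}\pi_i\frac{m_j}{q_j}P(D_{ij})\zeta_j,$$
$$T_2=\sum_{i,j}\pi_i\big[\omega_jD_{ij}^k\xi_j+b_j(1+D_{ij}^{k+1})(\zeta_j-\xi_j)\big],\qquad T_3=\xi(J).$$

**Lemma 1.** $G\le2H+T_3/\beta$.

*Proof.* We have $G=\min_c\|\sqrt p-c\sqrt\pi\|^2\le\sum_j(\sqrt{p_j}-\sqrt{m_j})^2$. Outside $J$, $m_j=q_j$. For $j\in J$, we claim that
$$(\sqrt{p_j}-\sqrt{m_j})^2\le p_j-m_j+2(\sqrt{p_j}-\sqrt{q_j})^2 .$$
This is clear if $p_j\ge m_j$. Otherwise $(\sqrt{p_j}-\sqrt{m_j})^2+m_j-p_j\le2m_j$, while $q_j>4m_j$ implies $(\sqrt{q_j}-\sqrt{p_j})^2\ge m_j$. Finally, $p_j-m_j\le\xi_j/\beta$ on $J$ by (7). ∎

**Lemma 2.** $S\le(2/\beta)T_2+(72/\beta^2)L^kG$.

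*Proof.* We have $\omega_ja_j=m_j+(a_j-q_j)_+$, and $\sum_{i,j}\pi_im_jD_{ij}^k=0$ by antisymmetry. Moreover, $b_j(\zeta_j-\xi_j)\ge(a_j-q_j)_+$ by (7), and $1+t^{k+1}\ge|t|^k$. Hence
$$T_2\ge\sum_{i,j}\pi_i\omega_jc_jp_jD_{ij}^k\ge\sum_{D_{ij}>0}\pi_ip_jD_{ij}^k\Big(\beta-\frac4\beta e^{-D_{ij}}\Big).$$
The second inequality pairs $(i,j)$ with $(j,i)$ and uses $\omega_jc_j\in[\beta,4/\beta]$. The last factor is at least $\beta/2$ when $D_{ij}\ge L$, and is always at least $\beta/2-4/\beta$. For $0<t<L$ we have $t^k\le L^k\min(t^2,1)$. Thus (8) yields $T_2\ge\beta S/2-(36/\beta)L^kG$. ∎

**Lemma 3.** $T_1\ge\beta^2H/32-72e^{R-\ell}G-5e^R(2/R)^kS$.

*Proof.* By (3), $C(s)q(s)$ is a probability distribution on sets. Under it, $\bar v(s)=\sum_jr_j(q,s)v_j$ has mean $\mathbb E_qv$. Let $\Gamma(v,w)$ be the covariance of $\bar v$ and $\bar w$. Then
$$\langle v,\zeta\rangle=\Gamma(v,p/q),\qquad\Gamma(v,v)\ge\beta\,\mathrm{Var}_q(v),\qquad\Gamma(v,w)\ge-\mathbb E_qv\,\mathbb E_qw\ \text{ if }v,w\ge0.\tag{10}$$
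The middle inequality follows by keeping only the singletons.

We first test $\zeta$ against a truncated exponential. Fix $i$, and put
$$v^i_j=\frac{m_j}{q_j}e^{\min(D_{ij},R)},\qquad p'_j=\frac{p_i}{m_i}q_jv^i_j=p_j\min(1,e^{R-D_{ij}}),\qquad t_i=\sum_{j:D_{ij}>R}p_j .$$
Then $p'\le p$, $\mu:=p'(A)\ge1-t_i$, and $\mathbb E_qv^i\le e^R$. Splitting $p=p'+(p-p')$ in (10) gives
$$\langle v^i,\zeta\rangle\ge\beta\frac{m_i}{p_i}\mathrm{Var}_q(p'/q)-e^Rt_i.$$

Let $\Delta$ and $\Delta'$ be the squared distances of $\sqrt p$ and $\sqrt{p'}$ from the line spanned by $\sqrt q$. Then $\Delta=1-(1-H/2)^2\ge H/2$. Since $\|\sqrt p-\sqrt{p'}\|^2\le t_i$, we get $1\ge\Delta'\ge\Delta/2-t_i$. Therefore
$$\mathrm{Var}_q(p'/q)=\sum_j\frac{(p'_j-\mu q_j)^2}{q_j}\ge\mu\big\|\sqrt{p'}-\sqrt{\mu q}\big\|^2\ge\mu\Delta'\ge\frac H4-2t_i .$$
Because $\mathbb E_\pi e^\delta=1$, the indices with $e^{\delta_i}\le2$ have $\pi$-mass at least $1/2$. For them, $m_i/p_i=m(A)e^{-\delta_i}\ge\beta/4$. For the others, we bound the variance below by zero. Since $\sum_i\pi_it_i\le S/R^k$, we obtain
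$$\sum_i\pi_i\langle v^i,\zeta\rangle\ge\frac{\beta^2H}{32}-(1+e^R)\frac S{R^k}.\tag{11}$$

We next pass to the polynomial. Let $E(t)=P(t)-e^{\min(t,R)}$, and note that $R^\ell/\ell!\le(e/8)^\ell\le e^{-\ell}$. For $t\le R$, Taylor's theorem gives $0\le E(t)\le e^{R-\ell}(t/R)^\ell$, as $\ell$ is even. For $t>R$, positivity of the coefficients gives
$$e^R\le P(R)\le P(t)\le(t/R)^\ell P(R)\le2e^R(t/R)^\ell.$$
So for all real $t$,
$$0\le E(t)\le e^{R-\ell}\min(t^2,1)+2e^R(|t|/R)^k.$$
By the last inequality of (10), $m\le\pi$, and (9),
$$T_1-\sum_i\pi_i\langle v^i,\zeta\rangle\ge-\sum_{i,j}\pi_i\pi_jE(D_{ij})\ge-72e^{R-\ell}G-4e^R(2/R)^kS.$$
Adding (11) proves the lemma. ∎

Now let $\lambda=(10/\beta)e^R(2/R)^k\le1$. Substitute Lemma 2 into Lemma 3. Since $2L/R=1/3$ and $e^{-L}\le\beta^2/8$,
$$T_1+\lambda T_2\ge\frac{\beta^2H}{32}-432\beta^{-2}e^{-42L}G\ge\frac{\beta^2H}{32}-\frac{\beta^2G}{128}.$$
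Lemma 1 then gives $T_1+\lambda T_2+(\beta/128)T_3\ge\beta^2H/64$. This is (5) for the following polynomials, where $D=t-\ln(m_j/m_i)$:
$$g_{ij}(t)=\frac{64\pi_i}{\beta^2}\Big[\frac{m_j}{q_j}P(D)+\lambda b_j(1+D^{k+1})\Big],$$
$$h_{ij}(t)=\frac{64\pi_i}{\beta^2}\Big[\lambda\omega_jD^k-\lambda b_j(1+D^{k+1})+\frac\beta{128}\mathbf 1\{j\in J\}\Big].$$
They depend only on $(q,a,\beta)$ and have degree at most $k+1=\kappa$. The coefficient bound follows from $\|D^r\|_1\le(\ln(e/\tau))^r$, $\|P\|_1\le4$, and $\omega_j\le4/\beta$. ∎

### A.2 Proof of Theorem 3

By Cauchy–Schwarz and the coefficient bound, $\Psi_t(x)$ has operator norm at most $1$. Condition on the first $t-1$ batches, and let $V_t=\mathbb E[\Psi_t(x)(\hat\zeta,\hat\xi)]$. Since $\|\hat\zeta\|^2+\|\hat\xi\|^2\le2+K\le2K$, we have $\mathbb E\|\hat V_t-V_t\|^2\le2K/T$.

The vector $U=(u_{ij}^{\otimes r})_{i,j,r}$ has norm at most $K\sqrt{\kappa+1}\,B^\kappa$. By (5) and (6),
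$$\mathbb E_xH(p,q_t)\le\sqrt K\Lambda_\tau\langle U,V_t\rangle\le K^{3/2}\sqrt{\kappa+1}\,B^\kappa\Lambda_\tau\|V_t\|.\tag{12}$$

It remains to show that $V_t$ is small on average. Let $a^*_j(x)=\Pr(s=\{j\}\mid x)$, and define
$$F_t=\mathbb E_{x,s}[-\ln q_t(s)]+\tfrac12\mathbb E_x\|a_t-a^*\|^2 .$$
Then $F_t\ge0$ and $F_1\le\ln K+1\le K$.

As a function of the logits, $-\ln q(s)$ has gradient $-\hat\zeta$. Its Hessian is
$$(\mathrm{diag}\,q-qq^\top)-(\mathrm{diag}\,r-rr^\top)\preceq I,\qquad r=r(q,s).$$
The quadratic term has gradient $-\xi$ and Hessian $I$. Mixing $q$ with the uniform distribution raises $F$ by at most $-\ln(1-K\tau)\le2K\tau$. Clipping $a$ raises it by at most $K\tau^2/2$. Hence
$$F_{t+1}\le F_t-\langle V_t,\hat V_t\rangle+\tfrac12\|\hat V_t\|^2+\frac{3K}T=F_t-\tfrac12\|V_t\|^2+\tfrac12\|\hat V_t-V_t\|^2+\frac{3K}T .$$
Summing over $t$ gives $\frac1T\sum_t\mathbb E\|V_t\|^2\le10K/T$. The theorem follows from (12), Cauchy–Schwarz, and the convexity of $H(p,\cdot)$. ∎

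### A.3 Proof of Theorem 4

Let $L_0=3\ln n$. Given $x$, the logit of the true class falls more than $L_0$ below the largest logit with probability at most $Ke^{-L_0}$. With probability at least $1-1/n$, this happens for none of the $n$ examples. We work on this event.

**One pair of classes.** Fix $i<j$, and let $w=w_j-w_i$. Form a list containing $v=x$ for each example with $s=\{j\}$, and $v=-x$ for each example with $s=\{i\}$. Every listed vector has $\langle w,v\rangle\ge-L_0$.

While $0$ lies in the convex hull of the list, use linear programming to write it as a convex combination of at most $d+1$ listed vectors. Remove a vector $v$ whose coefficient $\alpha$ is at least $1/(d+1)$, and call it *short*. Taking inner products with $w$ shows that $\alpha\langle w,v\rangle\le(1-\alpha)L_0$. So every short vector satisfies $|\langle w,v\rangle|\le dL_0$. When the process stops, compute $\hat w_{ij}$ with $\langle\hat w_{ij},v\rangle>0$ for all remaining $v$.

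We use the barycentric spanner theorem of Awerbuch and Kleinberg (2008). Given a finite subset of $\mathbb R^d$, one can find in polynomial time linearly independent members $b_1,\dots,b_r$ such that the subset lies in $\{\sum_lc_lb_l:|c_l|\le2\}$. Apply it to the short vectors, and call this parallelepiped $E_{ij}$. It is $\{0\}$ if $r=0$. For $x=\sum_lc_lb_l\in E_{ij}$, put
$$\phi_{ij}(x)=\frac{(c_l)_l}{2\sqrt d},\qquad u_{ij}=2\sqrt d\,(\langle w,b_l\rangle)_l .$$
Then $\|\phi_{ij}(x)\|\le1$, $\|u_{ij}\|\le2d^2L_0$, and $\langle u_{ij},\phi_{ij}(x)\rangle=\langle w,x\rangle$. Set $\phi_{ij}=0$ outside $E_{ij}$. Also set $E_{ji}=E_{ij}$, $\hat w_{ji}=-\hat w_{ij}$, $\phi_{ji}=-\phi_{ij}$, $u_{ji}=u_{ij}$, and $\phi_{ii}=u_{ii}=0$.

**The active classes.** Say that $i$ *excludes* $j\ne i$ at $x$ if $x\notin E_{ij}$ and $\langle\hat w_{ij},x\rangle\le0$. Let $A(x)$ consist of the classes that are not excluded, or let it be $\{1\}$ if there are none. If $x\notin E_{ij}$, then one of $i,j$ excludes the other. So distinct $i,j\in A(x)$ have $x\in E_{ij}$, which proves the second statement.

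No sample point lies in the event "$s=\{j\}$ and $i$ excludes $j$". Each $E_{ij}$ is an intersection of $2d$ halfspaces. Events of this form therefore have growth function $\Pi(2n)=n^{O(d^2)}$. By the double-sampling bound (Blumer et al., 1989), the probability that some such event has mass above $\eta$ and misses the sample is at most $2\Pi(2n)2^{-\eta n/2}$. This is at most $n^{-3}$ for some $\eta=O(d^2\ln n/n)$. After a union bound over ordered pairs, with probability at least $1-1/n$,
$$\beta\Pr(y\notin A(x))\le\Pr(s=\{y\},\ y\notin A(x))\le K^2\eta .$$
This proves the first statement. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Apply Theorem 4 with $n=T^3$. Then run Algorithm 1 on fresh examples $(x,s\cap A(x))$, replacing an empty intersection by $A(x)$.

Suppose that the conclusions of Theorem 4 hold. Consider the auxiliary problem in which $x$ has its original distribution and $y$ is drawn from $p(x)$ conditioned on $A(x)$. The set $s$ is generated by (2), and $s\cap A(x)$ is observed. The resulting generation model is proper on $A(x)$, with
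$$C'(x,s')=\sum_{s:\,s\cap A(x)=s'}C(x,s),$$
and it has overlap $\beta$. So the auxiliary problem is $B$-bounded with $B=18d^2\ln T$.

One auxiliary example is within total variation $\eta_n$ of one real example. The two posteriors are also within $\eta_n$ on average. Theorem 3 therefore gives
$$\mathbb E\,\mathrm{err}(\hat q)\le\frac2n+(T^2+1)\eta_n+\Big(K^2B^\kappa\Lambda_{1/T}\sqrt{10(\kappa+1)/T}\Big)^{1/2}.$$
Here $(T^2+1)\eta_n=O(K^2d^2\ln T/(\beta T))$ and $1/\beta\le e^\kappa$. Hence the bound is at most $\varepsilon$ once $T\ge(K/\varepsilon)^{c}(d\ln T)^{c\kappa}$, for an absolute constant $c$. Since $(\ln T)^{c\kappa}\le(2c\kappa)^{c\kappa}\sqrt T$, it suffices to take
$$T=\big\lceil(K/\varepsilon)^{2c}(2c\kappa d)^{2c\kappa}\big\rceil.$$
As $\kappa=O(\log(1/\beta))$, Theorem 1 follows.

For the corollary, let $j^*$ maximize $p_j$ and let $\hat\jmath$ maximize $\hat q_j$. Then $p_{j^*}-p_{\hat\jmath}\le\|p-\hat q\|_1$, which proves the first statement. For the second, the triangle inequality gives
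$$p(s)\,\mathrm{TV}\big(r(p,s),r(\hat q,s)\big)\le\sum_{j\in s}|p_j-\hat q_j|.$$
Multiply by $C(s)$, sum over $s$, and use (3). The third follows by coupling the labels one at a time. ∎

### A.5 Proof of Theorem 5

Let $n$ be the largest odd integer at most $\log(1/\beta)/19$. We may assume that $n$ is large, and we have $d\ge n^2$. The problems are indexed by the subsets $I\subseteq\{1,\dots,d\}$ of size $n$. Let $z\in\{0,\dots,n\}$ be the number of $i\in I$ with $x_i=1$. Put $\Theta=2^{6n}$ and $M=13n$.

**The posterior.** The classes form groups $u=0,\dots,n$. Let $\lambda_u=1+u/n$. Let $\pi_0=\pi_n=1$, and $\pi_u=n^{-2}$ otherwise. Group $u$ has probability
$$P_{zu}=\pi_u\lambda_u^{z-n/2}/Z(z),$$
where $Z(z)$ normalizes the row. Within each group there are eight classes at each level $l=1,\dots,M$. Each of them receives the fraction
$$\omega_l=\frac{2^{M-l}}{8(2^M-1)}$$
of the group's probability. Since $z-n/2=\frac12\sum_{i\in I}x_i$, this posterior has the form (1). It has $K=8M(n+1)$ classes and weights of norm $O(n)$.

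**Lemma 4.** *All entries of $P$ are at least $1/\Theta$. Moreover, $P$ is invertible and $\|P^{-1}\|_{\infty\to\infty}\le\Theta$.*

*Proof.* We have $Z\le3\cdot2^{n/2}$, so $P_{zu}\ge2^{-n}/(3n^2)$. Up to diagonal factors, $P$ is the Vandermonde matrix $(\lambda_u^z)$. Row $u$ of the inverse of that matrix lists the coefficients of a Lagrange polynomial. Its $\ell_1$ norm is therefore at most
$$\prod_{u'\ne u}\frac{1+\lambda_{u'}}{|\lambda_u-\lambda_{u'}|}\le\frac{3^nn^n}{u!\,(n-u)!}\le(6e)^n.$$
The diagonal factors contribute at most $3n^22^n$, and $3n^2(12e)^n\le\Theta$ for large $n$. ∎

Call $f\in[3/8,5/8]^{n+1}$ a *profile* if its entries are multiples of $1/(8(2^M-1))$.

**Lemma 5.** *For every profile $f$, there is a distribution $\nu_f$ on sets $s$ with $1<|s|<K$ that has two properties. Each class of group $u$ lies in $s$ with probability $f_u$. Every $s$ in the support satisfies $p(s)=(Pf)(z)$.*

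*Proof.* Treat each group separately. For $l=0,\dots,M$, round $8f_u(2^l-1)$ at random, without bias, to an adjacent integer $t_l$. The values for $l=0$ and $l=M$ are already integers. The integer $n_l=t_l-2t_{l-1}$ has mean $8f_u\in[3,5]$ and differs from it by less than $3$. Hence $1\le n_l\le7$. Include a uniformly random set of $n_l$ classes of level $l$. Each class is then included with probability $f_u$. The sum $\sum_ln_l\omega_l$ telescopes to $t_M/(8(2^M-1))=f_u$. ∎

**Weights with no low-degree part.** For $b\in\{0,\dots,n\}$, define
$$\mu_b(z)=1-(-1)^{z-b}\Big(1-\frac{(z-b)^2}{n^2}\Big).$$
Then $\mu_b(b)=0$, and $n^{-2}\le\mu_b(z)\le2$ for $z\ne b$. As a function of $x$, $\mu_b-1$ is the parity of $I$ times a quadratic in the coordinates of $I$. Its Fourier expansion thus involves only the sets in
$$\mathcal S_I=\{S\subseteq I:|S|\ge n-2\}.$$
For a positive vector $G$, define the matrix with zero diagonal
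$$X_{b,G}(z,z')=\mu_b(z)\Big(\frac{G(z')}{G(z)}-1\Big).$$
The next lemma will let us solve the properness equations using only these weights. Here $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

**Lemma 6.** *Every $(n+1)\times(n+1)$ matrix $Y$ with zero diagonal is a finite sum $\sum_\alpha v_\alpha X_{b_\alpha,Pf_\alpha}$, where the $f_\alpha$ are profiles, $v_\alpha\ge0$, and $\sum_\alpha v_\alpha\le512n^3\Theta^2\|Y\|_1$.*

*Proof.* Let $\gamma=1/(8\Theta)$ and $\eta=\gamma/(4n)$. Write $e_a$ for the coordinate vectors and $E_{ab}$ for the matrix units. For $a\ne b$ and $\theta\in\{\pm1\}$, put
$$G_\pm=\mathbf 1\pm(\eta e_a-\theta\gamma e_b),\qquad v=\frac{1-\eta^2}{2\gamma\eta\,\mu_b(a)}\le128n^3\Theta^2.$$
Consider $X_{b,G_+}+X_{b,G_-}$. Row $b$ vanishes because $\mu_b(b)=0$. The rows other than $a$ and $b$ vanish because $G_++G_-=2\cdot\mathbf 1$. In row $a$, the entry in column $z'\ne a$ is
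$$\mu_b(a)\,\frac{2\eta^2+2\theta\gamma\eta\,\mathbf 1\{z'=b\}}{1-\eta^2}.$$
Therefore
$$v\,(X_{b,G_+}+X_{b,G_-})=\theta E_{ab}+\frac1{4n}\sum_{z'\ne a}E_{az'}.\tag{13}$$

By Lemma 4 and $P\mathbf 1=\mathbf 1$, the entries of $\frac12P^{-1}G_\pm$ lie within $1/16$ of $1/2$. Round these vectors to profiles $f_\pm$, so that $\|2Pf_\pm-G_\pm\|_\infty\le2^{-M}$. Since $X_{b,G}$ is unchanged by scaling $G$, each entry of $X_{b,Pf_\pm}$ is within $8\cdot2^{-M}$ of that of $X_{b,G_\pm}$. The left side of (13) thus changes by at most $16v(n+1)^22^{-M}\le1/4$ in norm.

So each $\theta E_{ab}$ is within distance $1/2$ of a combination of the required form with total weight at most $256n^3\Theta^2$. Apply this to every entry of $Y$. The remainder has zero diagonal and norm at most $\|Y\|_1/2$. Repeat with the remainder and sum the geometric series. Only finitely many different matrices are used. ∎

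**The generation model.** Let $N(z,z')=\sum_uP_{z'u}/P_{zu}$. Then $0<N\le\Theta$ and $N(z,z)=n+1$. Apply Lemma 6 to $Y(z,z')=n+1-N(z,z')$. The total weight $W=\sum_\alpha v_\alpha$ is at most $512n^3(n+1)^2\Theta^3$. Hence, for large $n$,
$$\beta_0:=\frac1{2(n+1)+4W}\ge2^{-19n}\ge\beta .$$
Put $\psi_\alpha=\beta_0v_\alpha\mu_{b_\alpha}$. Add an index $0$ with the profile $f_0=\frac12\mathbf 1$ and
$$\psi_0=1-\beta_0(n+1)-\sum_{\alpha\ne0}\psi_\alpha\in[1/2,1].$$
For $j$ in group $u$, and for $|s|>1$, define
$$C(x,\{j\})=\frac{\beta_0}{P_{zu}},\qquad C(x,s)=\sum_\alpha\frac{\psi_\alpha(z)\,\nu_{f_\alpha}(s)}{(Pf_\alpha)(z)}.$$

We check (3). Fix $z$. By Lemma 5, the sum $\sum_{s\ni j}C(x,s)$ depends only on the group $u$ of $j$, and equals
$$\rho_u=\frac{\beta_0}{P_{zu}}+\sum_\alpha\frac{\psi_\alpha(z)f_{\alpha,u}}{(Pf_\alpha)(z)}.$$
For every $z'$,
$$(P\rho)(z')=\beta_0N(z,z')+\beta_0Y(z,z')+\sum_\alpha\psi_\alpha(z)=1 .$$
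Since $P$ is invertible, $\rho=\mathbf 1$. Thus $C$ defines a proper generation model, and it has overlap $\beta$.

A singleton of level $l$ has conditional probability $\beta_0\omega_l$, which does not depend on $x$. Any other set has conditional probability $\sum_\alpha\psi_\alpha(z)\nu_{f_\alpha}(s)$. Each $\psi_\alpha$ lies between zero and twice its mean. Consequently,
$$\Pr(s\mid x)=p_0(s)\big(1+h_I(x,s)\big),\qquad|h_I|\le1,\tag{14}$$
where $p_0$ does not depend on $I$, and each $h_I(\cdot,s)$ has Fourier support in $\mathcal S_I$.

**Queries.** Let $\mathbb E_0$ refer to the distribution in which $x$ is uniform and $s\sim p_0$ is independent of $x$. For a query $\varphi$, let $\hat\varphi(S,s)$ be its Fourier coefficients in $x$. By (14) and Cauchy–Schwarz,
$$(\mathbb E_I\varphi-\mathbb E_0\varphi)^2\le\sum_{S\in\mathcal S_I}\mathbb E_0\,\hat\varphi(S,s)^2.$$
Each $S$ lies in $\mathcal S_I$ for at most $d^2$ choices of $I$. By Parseval's identity, at most $d^2/\sigma^2$ choices of $I$ have $|\mathbb E_I\varphi-\mathbb E_0\varphi|>\sigma$.

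Let the oracle answer $\mathbb E_0\varphi$ whenever this is allowed. Fix the randomness of the algorithm, and let $F$ be the classifier that it returns when every answer is $\mathbb E_0\varphi$. Suppose that $Qd^2/\sigma^2\le\frac12\binom dn$. Then the algorithm returns $F$ for at least half of all $I$.

**Classification error.** Let $\mathrm{maj}_I=\mathrm{sign}(\sum_{i\in I}x_i)$. Let $u^*=n$ if $\mathrm{maj}_I=1$, and $u^*=0$ otherwise. Then $P_{zu^*}\ge1-1/n-2^{-|z-n/2|}$, so $\mathbb EP_{zu^*}=1-o(1)$ as $n\to\infty$. The Bayes accuracy is therefore at least $\omega_1(1-o(1))$, where $\omega_1\ge1/16$.

Let $g(x)=1$ if $F(x)$ lies in group $n$, and $g(x)=-1$ otherwise. The accuracy of $F$ is at most $\omega_1(\Pr(g=\mathrm{maj}_I)+o(1))$. Its excess risk is thus at least
$$\tfrac1{32}-|\mathbb E[g\,\mathrm{maj}_I]|-o(1).$$
Since $\mathrm{maj}_I$ has mean zero and depends only on the coordinates in $I$, we have $\mathbb E[g\,\mathrm{maj}_I]^2\le\sum_{\emptyset\ne S\subseteq I}\hat g(S)^2$. The average of the right side over $I$ is at most $n/d\le1/n$.

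Excess risk is nonnegative. So the excess risk of the algorithm, averaged over $I$ and over its randomness, is at least $1/64-o(1)>1/100$. This contradicts the assumption of the theorem. We conclude that
$$\frac Q{\sigma^2}>\frac1{2d^2}\binom dn\ge\frac12d^{\,n/2-2}\ge d^{\,c\log(1/\beta)}.\qquad∎$$

## References

- Awerbuch, B., and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *JCSS*, 74(1).
- Blum, A., Frieze, A., Kannan, R., and Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 36(4).
- Cour, T., Sapp, B., and Taskar, B. (2011). Learning from partial labels. *JMLR*, 12.
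- Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020). Learning halfspaces with Tsybakov noise. arXiv preprint.
- Diakonikolas, I., Ma, M., Ren, L., and Tzamos, C. (2025). Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.
- Feng, L., Kaneko, T., Han, B., Niu, G., An, B., and Sugiyama, M. (2020a). Learning with multiple complementary labels. *ICML*.
- Feng, L., Lv, J., Han, B., Xu, M., Niu, G., Geng, X., An, B., and Sugiyama, M. (2020b). Provably consistent partial-label learning. *NeurIPS*.
- Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. *COLT*.
- Friedman, J. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29(5).
- Gill, R., van der Laan, M., and Robins, J. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *First Seattle Symposium in Biostatistics*.
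- Gopalan, P., Kim, M., Singhal, M., and Zhao, S. (2022). Low-degree multicalibration. *COLT*.
- Hébert-Johnson, U., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Heitjan, D., and Rubin, D. (1991). Ignorability and coarse data. *Annals of Statistics*, 19(4).
- Ishida, T., Niu, G., Menon, A., and Sugiyama, M. (2019). Complementary-label learning for arbitrary losses and models. *ICML*.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM*, 45(6).
- Liu, L., and Dietterich, T. (2014). Learnability of the superset label learning problem. *ICML*.
- Lv, J., Xu, M., Feng, L., Niu, G., Geng, X., and Sugiyama, M. (2020). Progressive identification of true labels for partial-label learning. *ICML*.
- Ray Choudhury, J., Verchand, K., Samworth, R., and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
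- Robins, J., Rotnitzky, A., and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*, 89.
- Shalev-Shwartz, S., Shamir, O., and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6).
- Sun, B., and Tchetgen Tchetgen, E. (2018). On inverse probability weighting for nonmonotone missing at random data. *JASA*, 113.
- Wu, Z., Lv, J., and Sugiyama, M. (2021). Learning with proper partial labels. arXiv:2112.12303.
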